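# Gradient-free algorithms for overparametrized saddle point problems with arbitrarily large shared noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth stochastic convex-concave saddle point problems with quadratic growth, where the oracle returns the loss of a sample plus adversarial noise. Known guarantees require the noise to vanish with the target accuracy $\varepsilon$. We prove that noise shared by all samples needs no bound at all, provided a single sample is cheaper to fit than the whole population by a sufficiently large absolute factor. Under this overparametrization condition and interpolation, a gradient-free algorithm reaches any accuracy in $\mathcal O((L/\mu)\ln(1/\varepsilon))$ rounds for every shared noise function.

We also consider interpolating models in which each loss is well conditioned on $r$ unknown linear features and the features are spread over many directions. For them we determine the admissible level of sample-dependent noise. It is $\mu\varepsilon/\sqrt r$ up to a factor logarithmic in the number of oracle calls, whatever the dimension. Finally, we show that interpolation and identifiability alone do not suffice: removing shared noise can then take exponentially many calls.

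## 1 Introduction

In black-box optimization an algorithm sees function values only, and these values are usually inexact. A common model is the oracle $\tilde f(z,\xi)=f(z,\xi)+\delta(z)$, where $\xi$ is a sample and $\delta$ is chosen by an adversary. Dvinskikh et al. (2022) use it for non-smooth saddle point problems (SPP). Lobanov and Gasnikov (2023) use it for overparametrized minimization, and Statkevich et al. (2024) for overparametrized SPP.

Algorithms for this oracle are normally obtained by inserting a gradient approximation into a first-order method. The noise becomes a bias of some size $\zeta$, which produces an error floor (Ajalloeian and Stich, 2020). Statkevich et al. follow this route with same-sample stochastic extragradient (Mishchenko et al., 2020; Gorbunov et al., 2022). Their floor in squared distance is $\zeta^2/\bar\mu^2$, where $\bar\mu$ is an averaged monotonicity constant.

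Such algorithms are judged by the number $N$ of sequential rounds, the number $T$ of oracle calls, and the largest noise compatible with accuracy $\varepsilon$. The third criterion has been studied in depth for a single function (Singer and Vondrák, 2015; Risteski and Li, 2016; Loginov et al., 2026). The admissible level in these works tends to zero with $\varepsilon$ and decreases with the dimension $d$. For overparametrized SPP, Statkevich et al. state the level $\bar\mu^2\varepsilon/(L_{\max}d)$. They ask whether it can be improved, and at what level convergence becomes impossible.

We answer both questions for two classes of overparametrized problems. Earlier analyses of this oracle use overparametrization only through the small variance at the solution. We use a second property: one sample can be fitted by a short move. A fitted sample has almost no gradient, so it can serve as a reference against which the other samples are measured.

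Several ingredients come from earlier work.

- Differences between data sets cancel hidden confounding in linear regression (Rothenhäusler et al., 2019). This is the closest precedent we know for cancelling shared noise. Theorem 4(a) shows that, for nonlinear losses, identifiability from differences does not give an efficient algorithm.
- We use the extragradient step (Korpelevich, 1976) with an extrapolation longer than the update (Hsieh et al., 2020). We use the displacement of an inner loop as a search direction, as Nichol et al. (2018) do.
- Algorithm 3 extrapolates uphill, as in Foret et al. (2021). Its error floor has the form that Needell (2010) obtained for the Kaczmarz method with exact rows and a noisy right-hand side.
- Yue et al. (2023) replace $d$ by an effective dimension in the number of calls. Theorem 3 makes such a replacement in the noise level.

### 1.1 Contributions

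- **Shared noise of any size is admissible.** Assumption 3 measures overparametrization by a number $\vartheta$. If $\vartheta$ is below an absolute constant, the size of the shared noise does not enter the convergence rate (Theorems 1 and 2). The samples are smooth and convex-concave, and their mean has quadratic growth. No linear structure or higher smoothness is needed.
- **A dimension-free level for sample-dependent noise.** For interpolating models with $r$ well-spread linear features per sample, one algorithm tolerates arbitrary shared noise together with sample-dependent noise of order $\mu\varepsilon/\sqrt{r\kappa_0}$ (Theorem 3). Here $\kappa_0$ is the condition number of one loss on its features. For bounded $\kappa_0$ this is optimal up to $\sqrt{\ln T}$ (Theorem 4(b)).
- **The condition is sharp up to a constant.** At $\vartheta=2$, small shared noise can force exponentially many calls. This happens even if the samples interpolate and their differences determine the solution (Theorem 4(a)).

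**Table 1.** Admissible noise for squared distance $\varepsilon$ under interpolation, with constants omitted.

| Setting | Shared noise | Sample-dependent noise |
|---|---|---|
| Statkevich et al. (2024), as stated | $\bar\mu^2\varepsilon/(L_{\max}d)$ | not considered |
| $\vartheta=2$, solution identifiable | at most $\mu\varepsilon\sqrt{\ln T/d}$ | same bound |
| $\vartheta\le\vartheta_0$, $\omega_*=0$ | **unlimited** | at least $\mu^2\varepsilon/(Ld)$ |
| Linear features, $\kappa_0=\mathcal O(1)$, small $\theta_+$ | **unlimited** | between $\mu\varepsilon/\sqrt r$ and $\mu\varepsilon\sqrt{\ln T/r}$ |

### 1.2 Paper Organization

Section 2 treats a biased first-order oracle. Section 3 gives the gradient-free algorithms. Section 4 gives noise levels that no algorithm tolerates, and Section 5 concludes. The proofs are in the Appendix.

### 1.3 Notations

We write $z=(x,y)\in\mathbb R^d$ with $d\ge2$, and $Jz=(x,-y)$. Minimization is the special case without $y$. The Euclidean norm is $\|\cdot\|$. For a random vector, $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. The letters $c$ and $C$ denote positive absolute constants, and $C$ may change from line to line.

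## 2 Stochastic gradient-based algorithm with unbounded bias

We look for a zero of $F=\mathbb EF_\xi$. For an SPP, $F_\xi(z)=J\nabla f(z,\xi)$.

### 2.1 Preliminaries

**Definition 1 (Biased oracle).** The oracle returns
$$g(z,\xi)=F_\xi(z)+b(z)+b_1(z,\xi),\qquad \|b_1(z,\xi)\|\le\zeta .$$
The shared bias $b$ is an arbitrary function. The algorithm may draw independent samples and query each of them repeatedly.

**Assumption 1 (Lipschitzness and monotonicity).** Every $F_\xi$ is monotone and $L$-Lipschitz. The mean $F$ is $\ell$-Lipschitz, with $\ell\le L$.

**Assumption 2 (Growth and variance).** The zero set $Z^*$ of $F$ is a translate of the kernel of a nonzero matrix $A\succeq0$. Put $Q(z)=\langle A(z-z^*),z-z^*\rangle$, which does not depend on the choice of $z^*\in Z^*$. For all $z$ and all $z^*\in Z^*$,
$$\langle F(z),z-z^*\rangle\ge Q(z),\qquad \mathbb E\|F_\xi(z)-F(z)\|^2\le\mathcal L\,Q(z)+\sigma_*^2 .$$

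Let $\mu$ be the smallest positive eigenvalue of $A$. For a $\mu$-strongly monotone $F$ one can take $A=\mu I$. A singular $A$ allows more parameters than data. The algorithms do not know $A$.

**Assumption 3 (Overparametrization).** For all $z$ and all $z^*\in Z^*$ there are points $q_\xi$, measurable in $\xi$, such that
$$\mathbb E\Big[\ell\|q_\xi-z\|^2+\tfrac1\ell\|F_\xi(q_\xi)\|^2+|\langle F_\xi(q_\xi),z-z^*\rangle|\Big]\le\vartheta\,Q(z)+\omega_*^2 .$$

The point $q_\xi$ approximately fits the single sample $\xi$. It is used only in the analysis. If $q_\xi$ is an exact zero of $F_\xi$, only the first term remains.

*Interpolation* means that $F_\xi(z^*)=0$ almost surely for every $z^*\in Z^*$. An interpolating problem with $A=\mu I$ satisfies Assumption 3 with $\vartheta=\ell/\mu$ and $\omega_*=0$, by taking $q_\xi=z^*$. We need $\vartheta$ to be a small constant.

**Example 1 (Linear features).** Suppose that interpolation holds and that each $F_\xi$ is $L$-Lipschitz. Suppose also that, for unknown orthogonal projectors $P_\xi$ of rank at most $r$,
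$$F_\xi(z)=P_\xi F_\xi(P_\xi z),\qquad \langle F_\xi(z)-F_\xi(z'),z-z'\rangle\ge\lambda\|P_\xi(z-z')\|^2 .$$
This describes losses that are strongly convex-strongly concave in $r$ linear features of $x$ and $y$. Put $\kappa_0=L/\lambda$ and $\bar P=\mathbb EP_\xi$. Let $\theta_-$ and $\theta_+$ be the smallest positive and the largest eigenvalue of $\bar P$.

By the Cauchy–Schwarz inequality,
$$\langle F(z)-F(z'),v\rangle\le L\,\mathbb E\big[\|P_\xi(z-z')\|\,\|P_\xi v\|\big]\le L\theta_+\|z-z'\|\,\|v\| .$$
Also $\|F_\xi(z)\|\le L\|P_\xi(z-z^*)\|$, and $q_\xi=z-P_\xi(z-z^*)$ is a zero of $F_\xi$. Hence Assumptions 1–3 hold with
$$A=\lambda\bar P,\quad \mu=\lambda\theta_-,\quad \ell=L\theta_+,\quad \mathcal L=\kappa_0L,\quad \vartheta=\kappa_0\theta_+,\quad \sigma_*=\omega_*=0 .$$

Isotropic features have $\theta_+\le r/d$. For $n$ equally likely samples with orthogonal feature spaces, $\theta_+=1/n$. Since $\vartheta$ does not involve $\theta_-$, the problem may be arbitrarily ill conditioned. For least squares with normalized rows, $1/\vartheta=L/\ell$ is the ratio that governs the critical batch size in Ma et al. (2018).

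**Example 2 (No linear structure).** Let Assumption 1 and interpolation hold, and let $F$ be $\mu$-strongly monotone. Suppose the zero sets $Z_\xi$ of the samples satisfy
$$\mathbb E\operatorname{dist}^2(z,Z_\xi)\le\theta\|z-z^*\|^2\quad\text{for all }z .$$
Taking $A=\mu I$ and letting $q_\xi$ be the projection of $z$ onto $Z_\xi$ gives $\vartheta=\theta\ell/\mu$ and $\omega_*=0$.

The condition is stable. Add to each sample a monotone $\alpha\mu$-Lipschitz operator that vanishes at $z^*$, with $\alpha\le1$. Since $\|q_\xi-z^*\|\le\|z-z^*\|$, the same points give $\vartheta=2\theta\ell/\mu+2\alpha$. In particular, the samples may have full rank.

### 2.2 Algorithm with a frozen sample

For a given sample $\xi$, draw fresh samples $\xi_1,\dots,\xi_B$ and put
$$\hat g(u,\xi)=g(u,\xi)-\frac1B\sum_{j=1}^Bg(u,\xi_j).\tag{1}$$
The shared bias cancels. However, (1) estimates $F_\xi-F$, whose mean over $\xi$ is zero. To extract a signal, we keep $\xi$ frozen for many steps.

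> **Algorithm 1.** $\mathsf{Probe}(w,\xi)$, with stepsize $\eta$, length $m$ and estimator $\hat g$.
>
> 1. Set $u_0=w$.
> 2. For $t=0,\dots,m-1$, set $p_t=u_t-\eta\hat g(u_t,\xi)$ and $u_{t+1}=u_t-\eta\hat g(p_t,\xi)$. Each call of $\hat g$ uses fresh randomness.
> 3. Return $D=u_m-w$.

The probe descends on the frozen sample and ascends on the population. Under Assumption 3 the first motion is short, while the second continues throughout the run. So $D$ points on average *away* from the solution, and the outer method subtracts it.

> **Algorithm 2.** Reversed extragradient, with parameter $\gamma$.
>
> For $k=0,\dots,K-1$:
> 1. Draw independent samples $\xi$ and $\xi'$.
> 2. Set $w^k=z^k-\gamma^{-1/2}\,\mathsf{Probe}(z^k,\xi)$.
> 3. Set $z^{k+1}=z^k-\mathsf{Probe}(w^k,\xi')$.

### 2.3 Convergence rate

Let $R_0\ge\operatorname{dist}(z^0,Z^*)$.

**Theorem 1.** *There is an absolute constant $\gamma\in(0,1/2]$ with the following property. Let Assumptions 1–3 hold with $\vartheta\le\vartheta_0:=\gamma^2$. Run Algorithm 2 with estimator (1) and*
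$$m=\Big\lceil\frac{L}{\gamma\ell}\Big\rceil,\qquad \eta=\frac{\gamma}{m\ell},\qquad B\ge\max\{1,\mathcal L/L\}.$$
*Then, for every shared bias $b$,*
$$\mathbb E\operatorname{dist}^2(z^K,Z^*)\le\Big(1-\frac{\gamma\mu}{4\ell}\Big)^KR_0^2+C\Big(\frac{\omega_*^2}{\mu}+\frac{\sigma_*^2}{\mu LB}+\frac{\zeta^2}{\mu^2}\Big).$$

The proof is in Appendix A.3.

In the oracle model of Statkevich et al. all bias is shared, so $\zeta=0$. If also $\sigma_*=\omega_*=0$, the method converges linearly to the exact solution set. In Example 1 it then needs $\mathcal O((\mathcal L/\mu)\ln(R_0^2/\varepsilon))$ operator evaluations. This is the order that Loizou et al. (2021) obtain for stochastic gradient descent-ascent with an *unbiased* oracle.

## 3 Gradient-free algorithms for SPP

We now solve $\min_x\max_y\mathbb Ef(x,y,\xi)$ from function values, with $F_\xi=J\nabla f(\cdot,\xi)$.

### 3.1 The oracle

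**Definition 2 (Gradient-free oracle).** The oracle returns
$$\tilde f(z,\xi)=f(z,\xi)+\delta(z)+\delta_1(z,\xi),\qquad|\delta_1(z,\xi)|\le\Delta .$$
The shared noise $\delta$ is an arbitrary real function. The sample-dependent noise $\delta_1$ is measurable.

Thus $\Delta$ bounds only the part of the noise that varies between samples. The deterministic-noise oracle of Statkevich et al. has $\Delta=0$ in this notation. An output $\hat z$ has *accuracy* $\varepsilon$ if $\mathbb E\operatorname{dist}^2(\hat z,Z^*)\le\varepsilon$. We take $0<\varepsilon\le R_0^2$.

### 3.2 Convergence under arbitrary shared noise

Let $g(z,\xi)$ be $J$ times the vector of coordinate forward differences of $\tilde f(\cdot,\xi)$ with step $\tau$. Use this $g$ in (1).

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let Assumptions 1–3 hold with $\vartheta\le\vartheta_0$ and $\omega_*^2\le c\mu\varepsilon$. Let $\Delta\le c^2\mu^2\varepsilon/(Ld)$. Choose $m$ and $\eta$ as in Theorem 1, and*
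$$\tau=\frac{c\mu\sqrt\varepsilon}{L\sqrt d},\qquad B=\Big\lceil1+\frac{\mathcal L}L+\frac{\sigma_*^2}{c\mu L\varepsilon}\Big\rceil .$$
*Then, for every shared noise $\delta$, Algorithm 2 reaches accuracy $\varepsilon$ with*
$$N=\mathcal O\Big(\frac L\mu\ln\frac{2R_0^2}\varepsilon\Big),\qquad T=\mathcal O\Big(d\Big(\frac{L+\mathcal L}\mu+\frac{\sigma_*^2}{\mu^2\varepsilon}\Big)\ln\frac{2R_0^2}\varepsilon\Big).$$

The proof is in Appendix A.4. When $\omega_*=0$, there is therefore no level of shared noise beyond which convergence fails.

Statkevich et al. state a smaller $T$, with a maximum of $d$ and $L/\mu$ in place of their product. We do not use that count as a benchmark. For $L/\mu=d$ it conflicts with the lower bound $\Omega(d\min\{d,\sqrt{L/\mu}\})$ that Dorn et al. (2026, Corollary 2.4) prove for a single noiseless quadratic.

### 3.3 Convergence under sample-dependent noise

For linear features the condition on $\Delta$ can be weakened substantially. Draw fresh samples $\xi_j$ and directions $e_j$ uniform on the sphere of radius $\sqrt d$. With $\varphi_j=\tilde f(\cdot,\xi)-\tilde f(\cdot,\xi_j)$, put
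$$\hat g(u,\xi)=\frac1B\sum_{j=1}^B\frac{\varphi_j(u+\tau e_j)-\varphi_j(u-\tau e_j)}{2\tau}\,Je_j .\tag{2}$$

> **Algorithm 3.** Same-sample method with long extrapolation, with parameter $M\ge1$.
>
> For $k=0,\dots,K-1$:
> 1. Draw one sample $\xi$.
> 2. Set $w^k=z^k-(M-1)\,\mathsf{Probe}(z^k,\xi)$.
> 3. Set $z^{k+1}=z^k+M^{-1}\,\mathsf{Probe}(w^k,\xi)$.

Here the probe runs only long enough to fit $\xi$, so its output is added. The harmful part of its error is orthogonal to the features of $\xi$. Step 2 magnifies the residual of $\xi$ by $M$, and step 3 divides by $M$. This preserves the useful displacement and shrinks the orthogonal error caused by $\delta_1$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. In the setting of Example 1, let $\kappa_0^2\theta_+\le c$ and*
$$\Delta\le\frac{c\,\mu\varepsilon}{\sqrt{r\kappa_0}} .$$
*Run Algorithm 3 with estimator (2) and*
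$$\eta=\frac1{4L},\quad m=\lceil64\kappa_0\rceil,\quad M=\theta_-^{-1/2},\quad B=\Big\lceil\frac{d\kappa_0}c\Big\rceil,\quad\tau^2=\frac{c\,\theta_-\varepsilon}{r\kappa_0}.$$
*Then, for every shared noise $\delta$, it reaches accuracy $\varepsilon$ with*
$$N=\mathcal O\Big(\frac L\mu\ln\frac{2R_0^2}\varepsilon\Big),\qquad T=\mathcal O\Big(d\kappa_0\frac L\mu\ln\frac{2R_0^2}\varepsilon\Big).$$

The proof is in Appendix A.4. For isotropic features with bounded $r$ and $\kappa_0$, the admissible level is of order $\mu\varepsilon$. The level $\mu^2\varepsilon/(Ld)$ is smaller by a factor of order at least $d^2$.

## 4 Upper bounds on the admissible noise

The next theorem applies to all adaptive randomized algorithms, including those that choose which sample to query.

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following hold for all $\mu,\varepsilon>0$.*

*(a) Let $\Gamma\ge1$ and let $k\ge2$ be an integer. In some dimension $d\le C\Gamma k$ there is a family of smooth convex interpolating problems that satisfy Assumptions 1–3 with $A=\mu I$, $\ell\le2\mu$, $\vartheta=2$ and $\sigma_*=\omega_*=0$, and also*
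$$\mathbb E\|F_\xi(z)-F(z)\|^2\ge\Gamma\ell^2\|z-z^*\|^2\quad\text{for all }z.\tag{3}$$
*If $\ln(8T)\le ck$, every algorithm with $T$ calls misses accuracy $\varepsilon$ on some member of the family. The noise on that member has $\delta_1=0$ and*
$$\sup_z|\delta(z)|\le C\mu\varepsilon\sqrt{\ln(8T)/k}.$$

*(b) Let $r\ge1$ and $n\ge2$. Every algorithm with $T$ calls misses accuracy $\varepsilon$ on some problem of Example 1 with $d=nr$, $\kappa_0\le2$ and $\theta_-=\theta_+=1/n$. The noise on that problem has $\delta=0$ and*
$$\Delta\le C\mu\varepsilon\min\big\{1,\sqrt{\ln(8T)/r}\big\}.$$

*(c) Under Assumptions 1–3 with $\vartheta=\vartheta_0$, $\omega_*>0$ and unrestricted shared noise, no number of calls guarantees accuracy $c\,\omega_*^2/\mu$.*

The proof is in Appendix A.5. Parts (a) and (b) hide a random direction by concentration of measure, following Singer and Vondrák (2015) and Risteski and Li (2016); see also Loginov et al. (2026).

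Inequality (3) implies that $z^*$ is the only point where all sample gradients agree. So the noiseless differences between samples determine $z^*$. It also implies $\mathbb E\|F_\xi\|^2\ge\Gamma\|F\|^2$, which is large gradient diversity in the sense of Yin et al. (2018). Part (a) shows that neither property can replace Assumption 3.

Part (b) shows that the level in Theorem 3 is optimal up to $\sqrt{\ln T}$ when $\kappa_0$ is bounded. If $r$ is bounded too, it is optimal up to a constant for any number of calls. Part (c) shows that the condition on $\omega_*$ in Theorem 2 is needed.

## 5 Conclusion

When single samples are cheap to fit, only the variation of the adversarial noise between samples matters. For interpolating models with well-spread linear features and well-conditioned losses, the admissible variation depends on the number of features per sample and not on the dimension.

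The results have the following limits.

- Assumption 3 is an addition to the hypotheses of Statkevich et al., and Theorem 4(a) shows that some addition is unavoidable.
- The methods evaluate different samples at the same point. They do not cancel errors drawn independently at each call.
- We have not computed the best $\vartheta_0$.
- We do not claim that $T$, or the dependence on $\kappa_0$, is optimal.

## A Appendix

### A.1 Basic identity

Let $p=u-\eta g$ and $u^+=u-\eta g'$. Expanding the square gives, for every $q$,
$$\|u^+-q\|^2=\|u-q\|^2-2\eta\langle g',p-q\rangle+\eta^2\|g'-g\|^2-\|p-u\|^2 .\tag{4}$$

### A.2 Auxiliary results

Let $e$ be uniform on the sphere of radius $\sqrt d$, and let $s$ be uniform in the ball of the same radius. Then $\mathbb Eee^\top=I$ and $\mathbb Ess^\top\preceq I$. For $\varphi\in C^1$,
$$\mathbb E[\varphi(u+\tau e)e]=\tau\,\mathbb E\nabla\varphi(u+\tau s),\qquad \operatorname{Var}\varphi(e)\le2\,\mathbb E\|\nabla\varphi(e)\|^2 .\tag{5}$$
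The first formula is the divergence theorem (Flaxman et al., 2005). The second is the Poincaré inequality on the sphere, whose constant is $d/(d-1)\le2$.

For $v$ uniform on the unit sphere of $\mathbb R^k$ and fixed $x$, the spherical cap bound (Ball, 1997) gives
$$\mathbb P\big(|\langle v,x\rangle|>t\|x\|\big)\le2e^{-kt^2/2}.\tag{6}$$

### A.3 Algorithm with unbounded bias: missing proofs

In this subsection $C$ does not depend on $\gamma$, and we fix a sufficiently small $\gamma$ at the end.

Dividing the oracle by $\ell$ divides $A,L,\mathcal L,\sigma_*,\zeta,\omega_*^2$ by $\ell$ and multiplies $\eta$ by $\ell$. It leaves $\vartheta$ and the iterates unchanged. So assume $\ell=1$. Then $\eta m=\gamma$, $\eta L\le\gamma^2$ and $A\preceq I$.

Put
$$S=\omega_*^2+\frac{\eta\sigma_*^2}B+\zeta^2,\qquad W(z)=\|F(z)\|^2+Q(z)+\frac S{\gamma^2}.$$
For all $z,z'$,
$$Q(z')\le2Q(z)+2\|z'-z\|^2,\qquad W(z')\le2W(z)+4\|z'-z\|^2 .\tag{7}$$

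Estimator (1) has the form $\hat g(u,\xi)=F_\xi(u)-F(u)+\beta+\nu$, where, conditionally on the past,
$$\|\beta\|\le2\zeta,\qquad\mathbb E\nu=0,\qquad\eta\,\mathbb E\|\nu\|^2\le\gamma^2Q(u)+\frac{\eta\sigma_*^2}B\le\gamma^2W(u).\tag{8}$$

**Lemma A.1.** *Fix $w$, draw $\xi$, and let $D=\mathsf{Probe}(w,\xi)$.*

*(i) All points of the probe satisfy $\|u_t-w\|_{\mathbb E},\ \|p_t-w\|_{\mathbb E}\le C\gamma\sqrt{W(w)}$.*

*(ii) Fix a vector $v$. Let $q_\xi$ be given by Assumption 3 at the point $w+v$. Put $\phi=F_\xi(q_\xi)$ and $W'=W(w)+Q(w+v)$. Then*
$$\mathbb E\langle D,v\rangle\ge\eta\sum_{t<m}\mathbb E\langle F(p_t),v\rangle-\gamma\,\mathbb E\langle\phi,v\rangle-2\gamma\zeta\|v\|-C\gamma^2W' .$$

*Proof.* Write $W=W(w)$. Let $X$ be the largest of the norms in (i). It is finite by Assumptions 1 and 2. Write $q=q_\xi=w+v-n$. Assumption 3 gives
$$\|n\|_{\mathbb E}^2+\|\phi\|_{\mathbb E}^2+\mathbb E|\langle\phi,w+v-z^*\rangle|\le\gamma^2W' .\tag{9}$$

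Apply (4) to step $t$ of the probe. The operator $F_\xi-F$ is $2L$-Lipschitz and $\eta L\le1/4$. So (7) and (8) give
$$\eta^2\|g'-g\|_{\mathbb E}^2\le\tfrac12\|p_t-u_t\|_{\mathbb E}^2+C\eta\gamma^2(W+X^2).$$
By monotonicity, $\langle F_\xi(p_t),p_t-q\rangle\ge\langle\phi,p_t-q\rangle$. The term $\langle\nu,p_t-q\rangle$ from the call at $p_t$ has mean zero, since $q$ depends only on $\xi$.

Let $\beta_t$ be the bias of that call, and put $H_t=F(p_t)-\phi-\beta_t$. Summing over $t<k$, for any $k\le m$, gives
$$\|u_k-q\|_{\mathbb E}^2+\tfrac12\sum_{t<k}\|p_t-u_t\|_{\mathbb E}^2\le\|w-q\|_{\mathbb E}^2+2\eta\sum_{t<k}\mathbb E\langle H_t,p_t-q\rangle+C\gamma^3(W+X^2).\tag{10}$$

(i) Take $v=0$, so that $W'\le2W$. Then
$$\|w-q\|_{\mathbb E}\le C\gamma\sqrt W,\qquad \|H_t\|_{\mathbb E}\le C\sqrt W+X,\qquad \|p_t-q\|_{\mathbb E}\le X+C\gamma\sqrt W .$$
The left side of (10) controls both $u_k-q$ and $p_t-u_t$. Hence
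$$X^2\le C\big(\gamma^2W+\gamma X\sqrt W+\gamma X^2\big).$$
For small $\gamma$ this implies $X\le C\gamma\sqrt W$.

(ii) Take $k=m$. Since $w-q=n-v$,
$$\|u_m-q\|^2-\|w-q\|^2=\|D\|^2+2\langle D,n-v\rangle\ge-\|n\|^2-2\langle D,v\rangle .$$
Also $p_t-q=-v+(p_t-w+n)$. By (i) and (9),
$$\mathbb E\langle H_t,p_t-w+n\rangle\le C\gamma W' .$$
Substituting into (10) gives $\mathbb E\langle D,v\rangle\ge\eta\sum_t\mathbb E\langle H_t,v\rangle-C\gamma^2W'$. The claim follows from $\|\beta_t\|\le2\zeta$. ∎

**Proof of Theorem 1.** Condition on $z=z^k$. Let $z^*$ be the nearest solution, and put $R=\|z-z^*\|$ and $W=W(z)$. Let $D$ and $D'$ be the outputs of the two probes, so that $w=z-D/\sqrt\gamma$ and $z^{k+1}=z-D'$. Denote the points $p_t$ of the second probe by $p_t'$.

*Step 1: sizes.* Lemma A.1(i) gives $\|w-z\|_{\mathbb E}^2\le C\gamma W$. By (7), $\mathbb EW(w)\le CW$. Applying the lemma again, conditionally on $w$, gives
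$$\|D'\|_{\mathbb E},\ \|p_t'-w\|_{\mathbb E}\le C\gamma\sqrt W,\qquad\|p_t'-z\|_{\mathbb E}^2\le C\gamma W .\tag{11}$$

*Step 2: the first probe.* Apply Lemma A.1(ii) at $z$ with $v=F(z)$. By (7), $W'\le CW$. Each of $\|F(p_t)-F(z)\|_{\mathbb E}$, $\|\phi\|_{\mathbb E}$ and $\zeta$ is at most $C\gamma\sqrt W$. Therefore
$$\mathbb E\langle D,F(z)\rangle\ge\gamma\|F(z)\|^2-C\gamma^2W .\tag{12}$$

*Step 3: the second probe.* Apply Lemma A.1(ii) conditionally on $w$, with $v=z-z^*$. We have
$$w+v-z^*=2v+(w-z).$$
It follows that $Q(w+v)\le8Q(z)+2\|w-z\|^2$, so $\mathbb EW'\le CW$. The same identity and (9) give
$$2\,\mathbb E\langle\phi,v\rangle\le\gamma^2\,\mathbb EW'+\gamma\sqrt{\mathbb EW'}\,\|w-z\|_{\mathbb E}\le C\gamma W .$$

For any point $p$, Assumption 2, inequality (7) and the Lipschitz bound on $F$ give
$$\langle F(p),z-z^*\rangle\ge Q(p)+\langle F(p),z-p\rangle\ge\tfrac12Q(z)+\langle F(z),z-p\rangle-2\|z-p\|^2 .$$
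Take $p=p_t'$ and write $z-p_t'=D/\sqrt\gamma+(w-p_t')$. By (11) and (12),
$$\mathbb E\langle F(p_t'),z-z^*\rangle\ge\tfrac12Q(z)+\sqrt\gamma\,\|F(z)\|^2-C\gamma W .$$
The lemma now yields
$$\mathbb E\langle D',z-z^*\rangle\ge\tfrac\gamma2Q(z)+\gamma^{3/2}\|F(z)\|^2-C\gamma^2W-2\gamma\zeta R .$$

*Step 4: the recursion.* By (11) and the definition of $W$,
$$\mathbb E\|z^{k+1}-z^*\|^2\le R^2-(\gamma-C\gamma^2)Q(z)-(2\gamma^{3/2}-C\gamma^2)\|F(z)\|^2+CS+4\gamma\zeta R .$$
Fix $\gamma$ so small that Lemma A.1 holds, the first bracket is at least $\gamma/2$, and the second is nonnegative. Use $Q(z)\ge\mu R^2$ and $4\zeta R\le\mu R^2/4+16\zeta^2/\mu$. Then
$$\mathbb E\operatorname{dist}^2(z^{k+1},Z^*)\le\Big(1-\frac{\gamma\mu}4\Big)R^2+CS+\frac{16\gamma\zeta^2}\mu .$$
Iterate this bound, use $\eta\le1/L$ and $\mu\le1$, and undo the scaling. ∎

### A.4 Gradient-free algorithms: missing proofs

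**Proof of Theorem 2.** The forward differences of $\delta$ do not depend on $\xi$, so they form a shared bias. The remaining error is at most $L\tau/2+2\Delta/\tau$ in each coordinate. Since $\Delta\le L\tau^2$, Definition 1 holds with
$$\zeta=\tfrac52\sqrt d\,L\tau=\tfrac52c\mu\sqrt\varepsilon .$$
The second term in Theorem 1 is thus at most $Cc\varepsilon$, which is at most $\varepsilon/2$ for small $c$.

The first term is at most $\varepsilon/2$ for $K=\lceil\frac{4\ell}{\gamma\mu}\ln\frac{2R_0^2}\varepsilon\rceil$. There are $N=4mK$ rounds, each with $(B+1)(d+1)$ calls. ∎

We turn to Theorem 3. For the rest of this subsection $C$ does not depend on $c$. Translate a chosen solution to the origin, and put
$$h=\sqrt c,\qquad\rho=\tau\sqrt{r\kappa_0},\qquad\|v\|_\circ^2=\langle\bar Pv,v\rangle\le\theta_+\|v\|^2 .$$
The hypotheses of the theorem then read
$$\kappa_0\sqrt{\theta_+}\le h,\qquad d/B\le h^2/\kappa_0,\qquad\Delta\le\lambda\rho\tau,\qquad\rho^2=c\,\theta_-\varepsilon .$$

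Define $G_\xi(u)=\mathbb E_sF_\xi(u+\tau s)$, with $s$ as in A.2, and $G=\mathbb EG_\xi$. The operator $G_\xi$ depends only on $P_\xi u$ and takes values in the range of $P_\xi$. On that range it is $L$-Lipschitz and $\lambda$-strongly monotone. So it has a unique zero $a_\xi$ there.

**Lemma A.2.** *We have $\|a_\xi\|\le\rho$, and for all $u,v$,*
$$|\langle G(u),v\rangle|\le L(\|u\|_\circ+\rho)\|v\|_\circ .\tag{13}$$
*Estimator (2) equals $G_\xi(u)-G(u)+\beta+\nu$, where, conditionally on $u$ and $\xi$,*
$$\|\beta\|\le2\lambda\rho,\qquad\mathbb E\nu=0,\qquad\mathbb E\|\nu\|^2\le Ch^2L\lambda\big(\|P_\xi u\|^2+\|u\|_\circ^2+\rho^2\big).$$

*Proof.* Write $a=a_\xi$ and $P=P_\xi$. Since $\mathbb Es=0$ and $\mathbb E\|Ps\|^2\le r$,
$$0=\mathbb E\langle F_\xi(a+\tau s),a+\tau Ps\rangle-\tau\,\mathbb E\langle F_\xi(a+\tau s)-F_\xi(a),Ps\rangle\ge\lambda\|a\|^2-L\tau^2r .$$
This gives $\|a\|\le\rho$.

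Next, $\|G_\xi(u)\|\le L(\|Pu\|+\rho)$ and $\langle G_\xi(u),v\rangle=\langle G_\xi(u),Pv\rangle$. The Cauchy–Schwarz inequality over $\xi$ gives (13).

In (2) the function $\delta$ cancels. By (5), the noiseless part of the estimator has mean $G_\xi(u)-G(u)$. The function $\delta_1$ changes each difference quotient by at most $2\Delta/\tau\le2\lambda\rho$. Since $\mathbb E|\langle e,v\rangle|\le\|v\|$ for all $v$, it changes the mean by at most $2\lambda\rho$ in norm.

The central difference quotient of $f(\cdot,\xi)$ is odd in $e$, so it has mean zero. By (5), its second moment is at most
$$2\,\mathbb E\|F_\xi(u+\tau e)\|^2\le4L^2(\|Pu\|^2+\rho^2).$$
For a fresh sample the same bound holds with $\|u\|_\circ$ in place of $\|Pu\|$. Finally, $\mathbb E\|\nu\|^2$ is at most $d/B\le h^2\lambda/L$ times the second moment of the full quotient. ∎

**Lemma A.3.** *Fix $w$ and $\xi$. Put $P=P_\xi$ and $D=\mathsf{Probe}(w,\xi)$. Let $X$ be the largest of the norms $\|u_t-w\|_{\mathbb E}$ and $\|p_t-w\|_{\mathbb E}$. For small $c$,*
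$$X\le C(\|Pw\|+\|w\|_\circ+\rho),\qquad\|D+Pw\|_{\mathbb E}\le\tfrac1{20}(\|Pw\|+\|w\|_\circ)+C\rho .\tag{14}$$
*For every fixed $v$ with $Pv=0$,*
$$|\mathbb E\langle D,v\rangle|\le C\kappa_0\big(\|w\|_\circ+\sqrt{\theta_+}\,X+\rho\big)\|v\|_\circ+C\rho\|v\| .\tag{15}$$

*Proof.* The points of the probe are bounded, so $X$ is finite. Put
$$\hat\rho=\rho+h(\|Pw\|+\|w\|_\circ+X).$$
By (13), $\|G(u)\|\le h\lambda(\|u\|_\circ+\rho)$. Hence every call in the probe satisfies
$$\|\beta-G(u)\|_{\mathbb E}\le C\lambda\hat\rho,\qquad\|\nu\|_{\mathbb E}^2\le CL\lambda\hat\rho^2 .\tag{16}$$

*The range of $P$.* Put $x_t=Pu_t-a_\xi$ and $\bar x_t=Pp_t-a_\xi$. Let $g,g'$ be the two estimates in step $t$. By (16), $\eta=1/(4L)$ and strong monotonicity,
$$\eta^2\|P(g'-g)\|_{\mathbb E}^2\le\tfrac18\|\bar x_t-x_t\|_{\mathbb E}^2+C\eta\lambda\hat\rho^2,\qquad\mathbb E\langle Pg',\bar x_t\rangle\ge\tfrac\lambda2\|\bar x_t\|_{\mathbb E}^2-C\lambda\hat\rho^2 .$$
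Apply (4) to the projected points. With $\|\bar x_t\|^2\ge\frac12\|x_t\|^2-\|\bar x_t-x_t\|^2$ and $\eta\lambda\le1/4$, we obtain
$$\|x_{t+1}\|_{\mathbb E}^2+\tfrac12\|\bar x_t-x_t\|_{\mathbb E}^2\le\Big(1-\frac{\eta\lambda}2\Big)\|x_t\|_{\mathbb E}^2+C\eta\lambda\hat\rho^2 .$$
We have $\|x_0\|\le\|Pw\|+\rho$ and $16\le m\eta\lambda\le17$. It follows that
$$\|x_t\|_{\mathbb E},\ \|\bar x_t\|_{\mathbb E}\le C(\|Pw\|+\hat\rho),\qquad\|Pu_m\|_{\mathbb E}\le e^{-4}\|Pw\|+C\hat\rho .$$

*The kernel of $P$.* Here $G_\xi$ contributes nothing. The vectors $\nu$ are martingale differences, so (16) gives
$$\|(I-P)(u_t-w)\|_{\mathbb E}\le C\big(m\eta\lambda+\eta\sqrt{mL\lambda}\big)\hat\rho\le C\hat\rho .$$
The same bound holds for $p_t$.

*Conclusion.* The two parts give $X\le C(\|Pw\|+\hat\rho)$. For small $h$ the term $hX$ inside $\hat\rho$ can be absorbed. This proves the first bound in (14) and shows that
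$$\hat\rho\le C\rho+Ch(\|Pw\|+\|w\|_\circ).$$
The second bound follows from $D+Pw=Pu_m+(I-P)(u_m-w)$ and $e^{-4}<1/50$.

If $Pv=0$, then $\mathbb E\langle D,v\rangle=\eta\sum_t\mathbb E\langle G(p_t)-\beta_t,v\rangle$. Inequality (13) and $m\eta\le17/\lambda$ give (15). ∎

**Proof of Theorem 3.** Condition on $z=z^k$ and place the nearest solution at the origin. Expectations now include $\xi$. Put $P=P_\xi$ and $U=\|z\|_\circ=\|Pz\|_{\mathbb E}$. Since $z\perp\ker\bar P$,
$$U\ge\sqrt{\theta_-}\,\|z\|=\|z\|/M .$$
Let $D$ and $D'$ be the outputs of the two probes, so that $w=z-(M-1)D$.

By (14), $\|D+Pz\|_{\mathbb E}\le U/10+C\rho$. Since $1/M\le\sqrt{\theta_+}$, it follows that
$$\frac{\|Pw\|_{\mathbb E}}M\le1.1\,U+C\rho,\qquad\frac{(\mathbb E\|w\|_\circ^2)^{1/2}}M\le\sqrt{\theta_+}\,(2.1\,U+C\rho).\tag{17}$$

Write $z^{k+1}=v+\epsilon$, where $v=(I-P)z$ and
$$\epsilon=Pz+\frac{D'}M=\frac{D'+Pw}M+\Big(1-\frac1M\Big)P(D+Pz).$$
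Apply (14) conditionally on $(\xi,w)$ and use (17). For small $h$ this gives
$$\|\epsilon\|_{\mathbb E}\le U/5+C\rho .$$

For the cross term, $\langle v,\epsilon\rangle=\langle v,D'\rangle/M$ and $(\mathbb E\|v\|_\circ^2)^{1/2}\le2U$. Apply (15) conditionally on $(\xi,w)$. The Cauchy–Schwarz inequality, the bound on $X$ in (14), and (17) give
$$|\mathbb E\langle v,\epsilon\rangle|\le C\kappa_0\sqrt{\theta_+}\,(U+\rho)U+C\rho\,\frac{\|z\|}M\le ChU^2+C\rho U .$$

Finally, $\mathbb E\|v\|^2=\|z\|^2-U^2$. For small $h$ we conclude that
$$\mathbb E\|z^{k+1}\|^2\le\|z\|^2-\tfrac12U^2+C\rho^2\le\Big(1-\frac{\theta_-}2\Big)\|z\|^2+C\rho^2 .$$

After $K=\lceil\frac2{\theta_-}\ln\frac{2R_0^2}\varepsilon\rceil$ iterations the error is at most $\varepsilon/2+2Cc\varepsilon$, which is at most $\varepsilon$ for small $c$. There are $N=4mK$ rounds with $4B$ calls each, and $\kappa_0/\theta_-=L/\mu$. ∎

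### A.5 Upper bounds on the admissible noise: missing proofs

Replacing $f(z)$ by $\alpha_1\alpha_2^2f(z/\alpha_2)$ multiplies $\mu$ by $\alpha_1$, squared distances by $\alpha_2^2$, and the noise by $\alpha_1\alpha_2^2$. So in parts (a) and (b) it suffices to treat one pair $(\mu,\varepsilon)$.

**A function with a hidden minimizer.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a unit vector $v\in\mathbb R^k$ put
$$h_0(x)=\tfrac12\|x\|^2,\qquad h_v(x)=h_0(x)-a\,\chi(\|x\|)\langle v,x\rangle .$$
The Hessian of $\chi(\|x\|)\langle v,x\rangle$ has operator norm bounded by an absolute constant. So for a small absolute $a\in(0,1)$ we have $\frac78I\preceq\nabla^2h_v\preceq\frac98I$. The minimizer of $h_v$ is $av$.

Define
$$t=\min\big\{2,\sqrt{8\ln(8T)/k}\big\},\qquad E_v=\{x:\|x\|\le2,\ |\langle v,x\rangle|>t\}.$$
Outside $E_v$ we have $|h_v-h_0|\le at$. Let $v$ be uniform on the sphere. For any $T$ points independent of $v$, the probability that one of them lies in $E_v$ is at most $1/4$. This follows from (6) when $t<2$, and $E_v$ is empty when $t=2$.

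**Proof of Theorem 4(a).** Choose $c$ so that $t<a/2$. Put $\psi_v(x)=\chi(4\|x-av\|/a)$. This function equals $1$ near $av$ and vanishes outside $E_v$.

For a signed coordinate vector $e$ of $\mathbb R^{k+1}$ and $\sigma\in\mathbb R$, define
$$H_{v,e}(x,\sigma)=h_v(x)+\tfrac12\sigma^2+a'\big\langle e,\ \sigma\,(x,1)-\psi_v(x)\sin\sigma\,(av,1)\big\rangle .$$
The Hessian of the inner product has operator norm bounded by an absolute constant. Fix an absolute $a'\in(0,1)$ such that $\frac12I\preceq\nabla^2H_{v,e}\preceq2I$. The gradient of $H_{v,e}$ vanishes at $(av,0)$.

Let $n=(k+1)\lceil8(\Gamma+1)/a'^2\rceil$ and $z=(x,s)\in\mathbb R^{k+n}$. For $\xi=(i,e)$ uniform, with $i\in\{1,\dots,n\}$, set
$$f_v(z,\xi)=H_{v,e}(x,\sqrt n\,s_i).$$
All samples are smooth, convex and minimized at $z^*=(av,0)$. Their mean is $h_v(x)+\frac12\|s\|^2$. So Assumptions 1–3 hold with $\mu=7/8$, $\ell=9/8$, $q_\xi=z^*$, $\vartheta=2$ and $\sigma_*=\omega_*=0$.

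*Verification of (3).* Put $\sigma=\sqrt n\,s_i$ and $\omega=\psi_v(x)\cos\sigma$. Averaging over $e$ gives
$$\mathbb E_e(\partial_{s_i}f_v)^2=n\Big(\sigma^2+\frac{a'^2}{k+1}\big(\|x-\omega av\|^2+(1-\omega)^2\big)\Big)\ge n\Big(\sigma^2+\frac{a'^2\|x-av\|^2}{2(k+1)}\Big).$$
Averaging over $i$ turns $\sigma^2$ into $\|s\|^2$. Hence $\mathbb E\|F_\xi(z)\|^2\ge4(\Gamma+1)\|z-z^*\|^2$. Subtracting $\|F(z)\|^2\le\ell^2\|z-z^*\|^2$ proves (3).

*The noise.* Take $\delta(z)=(h_0(x)-h_v(x))\mathbf 1\{x\notin E_v\}$, so that $|\delta|\le at$. For $x\notin E_v$ the oracle returns
$$f_0(z,\xi)=h_0(x)+\tfrac12\sigma^2+a'\sigma\langle e,(x,1)\rangle ,$$
which does not depend on $v$.

Run the algorithm on $f_0$. Its queries and its output $(\hat x,\hat s)$ are independent of $v$. With probability at least $3/4$ no query has $x\in E_v$, and then the run on the true oracle is identical. By symmetry, $\langle v,\hat x\rangle\le0$ with probability at least $1/2$, and then $\|\hat x-av\|\ge a$.

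Both events hold with probability at least $1/4$. So for some $v$ the expected squared error is at least $a^2/4$. Take $\varepsilon=a^2/8$. Then $at\le C\mu\varepsilon t$, as required. ∎

**Proof of Theorem 4(b).** Take $k=r$ and $z=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^r$. For $i$ uniform, put
$$f(z,i)=h_v(x_i),\qquad\delta_1(z,i)=(h_0(x_i)-h_v(x_i))\mathbf 1\{x_i\notin E_v\}.$$
This is Example 1 with $\lambda=7/8$, $L=9/8$, $\bar P=I/n$ and $\mu=7/(8n)$. The noise satisfies $\Delta\le at$.

Compare with the run on the functions $h_0(x_i)$, as in part (a). With probability at least $1/4$ the two runs coincide and $\langle v,\sum_i\hat x_i\rangle\le0$. In that case $\sum_i\|\hat x_i-av\|^2\ge na^2$. So accuracy $\varepsilon=na^2/8$ is missed for some $v$, and $at\le C\mu\varepsilon t$. ∎

**Proof of Theorem 4(c).** It suffices to use one coordinate. Let $\xi\in\{0,1\}$ equal $1$ with probability $p=\vartheta_0/3$. For $\alpha>0$ put
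$$f^\pm(x,\xi)=\frac{\mu\xi x^2}{2p}\mp\mu\alpha x .$$
The solutions are $\pm\alpha$, with $\ell=\mu$ and $Q(x)=\mu(x\mp\alpha)^2$. The variance is at most $(2\mu/p)Q(x)+2\mu^2\alpha^2/p$.

With $q_\xi=(1-\xi)x$, the left side of Assumption 3 equals
$$\mu px^2+\mu\alpha^2+\mu\alpha|x\mp\alpha|\le3p\,Q(x)+\frac{4\mu\alpha^2}p .$$
So the assumption holds with $\vartheta=\vartheta_0$ and $\omega_*^2=4\mu\alpha^2/p$.

The shared noises $\delta^\pm(x)=\pm\mu\alpha x$ make the two oracles identical. On one of the two problems the expected squared error is therefore at least $\alpha^2=p\,\omega_*^2/(4\mu)$. Take $c<p/4$. ∎
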